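# Sharp Limits on Higher-Order Bounding Systems for Stochastic Compartmental Spreading Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watkins, Nowzari, Preciado and Pappas enclose the first moments of a compartmental spreading process between deterministic trajectories. This paper determines how far higher-order moments can improve such bounds, in the worst case over weighted directed networks. The initial state is known, and the bounds may use the moment equations of order at most $k$ and any inequality valid for all distributions. If the external rates into each node total at most $b$, the best gap that can be guaranteed at time $T$ is exactly $(1-e^{-bT})^k$. The matching examples use many compartments and fast internal transitions. For $SIS$ processes with bounded incoming rates and linearized mean-field growth $O(e^{\lambda t})$, $\lambda>0$, order $\Theta(e^{\lambda T/2})$ is necessary and sufficient for any fixed gap. Necessity persists when all positive association inequalities may also be used. Finally, for a six-compartment model with fast internal transitions on an $n$-node binary tree, any fixed gap below one at time $O(\log n)$ requires $2^{\Omega(n)}$ joint probabilities, however they are chosen.

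## I. Introduction

### A. Motivation, Background, and Contributions

The moment equations of a spreading process are not closed: the equations of order $k$ involve moments of order $k+1$. Watkins et al. [1] handle the case $k=1$ with the Fréchet inequalities. They obtain a *bounding system*, whose trajectories enclose the probability that each node is in each compartment. They point to two extensions: using known signs of covariances, and treating moments of higher order.

A designer who needs a guarantee at time $T$ must then decide which order to use. We answer this question for the general model of [1] and for $SIS$. In both cases the required order is exponential in $T$, but the exponents differ.

*Literature Review.* First-order bounds are refined for $SEIV$ in [2] and studied for $SIS$ in [3]. Second-order bounds on the $SIS$ decay rate appear in [4]. Convex programs that bound transient moments at any order are developed for reaction networks in [5], [6] and for lattice contact processes in [7]. Convergence rates for related hierarchies on a fixed problem are given in [8]. To our knowledge, no earlier work determines the order needed for a given horizon uniformly over networks.

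The closest result is static. Linial and Nisan [10] show that approximating the probability of a union of $n$ events requires intersections of order about $\sqrt n$. Our setting adds two difficulties. An approximating polynomial must also nearly satisfy the evolution equation. Conversely, a misleading distribution cannot be chosen freely: its moments must equal those which the epidemic itself produces from a known state.

We borrow several tools: truncation of interaction histories in the manner of Wild [12], Shamir's secret sharing [13], random restrictions of parity as in threshold circuit bounds [14], Griffeath's contact path process [15], and Špalek's interpolation nodes [11].

*Statement of Contributions.* We find the exact worst-case gap at every order (Theorem 1), and show that selecting a few high-order moments does not in general avoid an exponential dimension (Theorem 2). For $SIS$, we prove a gap of $O(e^{\lambda T/2}/k)$, independent of network size (Theorem 3). We then construct networks on which one infected node causes an outbreak with high probability, although no system of order below a constant times $e^{\lambda T/2}$ can rule out almost certain extinction, even knowing that the states are associated (Theorem 4). All lower bounds concern bounding systems as defined in Section II-B.

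### B. Preliminaries

*Notation.* We write $\mu(f)$ for the integral of $f$ under $\mu$, and $\|\cdot\|_\infty$ for the largest absolute row sum of a matrix.

*Probability.* A law on $\{0,1\}^V$ is *associated* if $\mu(U\cap U')\ge\mu(U)\mu(U')$ for all increasing events $U,U'$. Harris [16] proved that a finite monotone Markov chain which jumps only between comparable states preserves association. This covers $SIS$, also with spontaneous infections at constant rates.

The pure birth process with rates $\rho+\beta z$, started at $z=0$, is negative binomial at time $t$. Its mean is $(\rho/\beta)(e^{\beta t}-1)$, its variance is $e^{\beta t}$ times its mean, and it has a finite exponential moment.

## II. Bounding Systems of Arbitrary Order

### A. Spreading Process Construction

We use the model of [1]. Each node $i\in V$ occupies a compartment $x_i$ in a finite set $\mathcal C$. A transition $c\to c'$ is either internal, with rate $\delta_i^{\{c\to c'\}}$, or external, with rate $\sum_{j\ne i}\beta_{ij}^{\{x_j;\,c\to c'\}}$. Put
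$$b_{ij}=\max_{c,\tilde c}\sum_{c'}\beta_{ij}^{\{\tilde c;\,c\to c'\}},$$
and call $\max_i\sum_jb_{ij}$ the *coupling rate*. Internal rates are unrestricted. The initial state $x(0)$ is deterministic, $\mathcal L$ is the generator, and $\pi_t$ is the law of $x(t)$.

### B. Bounding Approximations

A *moment of order* $|S|$ is the expectation of an indicator $1_{\{x_S=a\}}$, with $S\subseteq V$ and $a\in\mathcal C^S$. Let $\mathcal F$ be a family of such indicators. A measurable curve of laws $\mu_t$ on $\mathcal C^V$ is *$\mathcal F$-consistent* if
$$\mu_t(f)=f(x(0))+\int_0^t\mu_r(\mathcal Lf)\,dr\qquad(f\in\mathcal F,\ t\ge0).\tag{1}$$

Suppose bounds are proved using only (1) and inequalities valid for every law. Then they hold along every consistent curve. We therefore call any enclosure of the probabilities $\mu_t(x_i=c)$ that is valid along all these curves a *bounding system on $\mathcal F$*. The tightest one has gap
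$$\gamma_{\mathcal F}(T)=\max_{i,c}\ \sup_{\mu,\nu\ \text{consistent}}\big(\mu_T(x_i=c)-\nu_T(x_i=c)\big).$$
We write $\mathcal F_k$ for the family of all indicators of order at most $k$, and $\gamma_k$ for its gap.

**Remark 1 (Scope).** The definition covers the Fréchet constructions of [1], [2] and the convex programs of [5]–[7] applied to this model. It places no limit on computation. It does not cover simulation, or closures that use conditional independence on special graphs [9]. Correlation inequalities are added in Section III-B. •

**Lemma 1 (Splicing).** *Suppose a law $\nu$ agrees with $\pi_s$ on $\mathcal F$. The curve that follows $\pi_t$ before time $s$, and then follows the process restarted from $\nu$, is $\mathcal F$-consistent.*

*Proof:* Both pieces satisfy the forward equation, and the moments in $\mathcal F$ are continuous at $s$. •

### C. The Best Possible Gap

**Theorem 1.** *For $k\ge1$ and $b,T>0$, the supremum of $\gamma_k(T)$ over all compartmental processes with coupling rate at most $b$, and all initial states, equals $(1-e^{-bT})^k$.*

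*Proof:* We first construct a system with at most this gap. Let $p_S$ be the row vector of the marginal on $S$ of a consistent curve. Let $G_S$ be the generator of the internal transitions and interactions within $S$. For $i\in S$ and $j\notin S$ with $b_{ij}>0$, let $K^S_{ij}$ be the stochastic matrix that moves $x_i$ to $c'$ with probability $\beta_{ij}^{\{x_j;\,x_i\to c'\}}/b_{ij}$, otherwise leaves it unchanged, and then discards $x_j$. For $1\le|S|\le k$, equation (1) reads
$$\dot p_S=p_SG_S+\sum_{i\in S,\,j\notin S}b_{ij}\big(p_{S\cup\{j\}}K^S_{ij}-p_S\big).\tag{2}$$
Let $q_S$ solve (2) with the same initial values, but with $q_S\equiv0$ for $|S|=k+1$. The system has non-negative off-diagonal coefficients and we have removed a non-negative input. Hence $0\le q_S\le p_S$.

The missing mass $d_S=1-q_S\mathbf 1$ satisfies
$$\dot d_S=\sum_{i\in S,\,j\notin S}b_{ij}(d_{S\cup\{j\}}-d_S),\qquad d_S(0)=0,$$
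with $d_S\equiv1$ for $|S|=k+1$. Thus $d_S(T)$ is the probability that a set started at $S$, and adding nodes at these rates, reaches size $k+1$ by time $T$. At size $r$ it grows at rate at most $rb$. A sum of independent exponentials of rates $b,2b,\dots,kb$ is distributed as the maximum of $k$ independent exponentials of rate $b$. So $d_{\{i\}}(T)\le(1-e^{-bT})^k$. The required bounds are
$$q_{\{i\}}(c)\le p_{\{i\}}(c)\le q_{\{i\}}(c)+d_{\{i\}}.$$

For the converse, take $V=\{1,\dots,n\}$ with $n>k$, and a prime field $\mathbb F$ with more than $n$ elements. The compartments are a blank, the *lists* (partial maps $V\to\mathbb F$ with between $1$ and $k$ entries), and an absorbing *verdict* $\langle a\rangle$ for each $a\in\mathbb F$. All nodes start blank. At total internal rate $\Lambda$, a blank node $i$ moves to the list $\{i\mapsto a_i\}$ with $a_i$ uniform.

Each node reads each other node at rate $b/n$. A read has an effect only if the reader holds a list and the other node is not blank. A verdict is copied. Two lists are merged, keeping the reader's entries in a conflict. If the merged list has more than $k$ entries, the reader interpolates its first $k+1$ entries by a polynomial $\phi$ of degree at most $k$ and moves to $\langle\phi(0)\rangle$. The coupling rate is at most $b$.

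Let $s=\Lambda^{-1/2}$, and let $G$ be the event that each node holds just its own entry. Then $\pi_s(G)\ge1-ne^{-\Lambda s}-nbs$. This event depends only on the clocks, so given $G$ the $a_i$ are independent and uniform. On $G$, replace them by $a_i=\phi(i)$, where $\phi$ is a uniform polynomial of degree at most $k$ with $\phi(0)=a$. Any $k$ of these values remain independent and uniform, so Lemma 1 applies.

From a replaced state, node 1 holds a verdict at time $T$ exactly when more than $k$ nodes, including itself, reach it by time-ordered reads in $[s,T]$. That verdict is $\langle a\rangle$. Explored backward in time, the number of such nodes is a pure birth chain with rates $br(n-r)/n$. The curves for $a=0$ and $a=1$ therefore differ on $\{x_1=\langle0\rangle\}$ by $\pi_s(G)$ times the probability that this chain exceeds $k$ by time $T-s$. Let $\Lambda\to\infty$ and then $n\to\infty$. •

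A fixed gap $g\in(0,1)$ thus requires order asymptotic to $e^{bT}\ln(1/g)$.

### D. Selecting Moments

One might hope to track only a few well-chosen moments of high order. The next result allows the choice to depend on the process, its initial state and the horizon.

**Theorem 2.** *There is a six-compartment model with the following property. For each $M=2^d$, it has an instance on the binary tree with $M$ leaves, with coupling rate $1$ and internal rates at most $M^3$, such that every family $\mathcal F$ and every $T\ge1+16\ln M$ satisfy*
$$\gamma_{\mathcal F}(T)\ge1-(|\mathcal F|+1)(2/3)^M-O(1/M).$$

*Proof:* The compartments are blank, waiting, $h_0$, $h_1$, $0$ and $1$. Leaves start blank and move to each of $0,1$ at rate $M^3/2$. Other nodes start waiting. Such a node moves to $h_a$ at rate $1/2$ when its left child is in $a\in\{0,1\}$. It moves from $h_a$ to $a\oplus a'$ at rate $1/2$ when its right child is in $a'\in\{0,1\}$.

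Let $s=M^{-2}$, and let $G$ be the event that all leaves are set and all other nodes are waiting. Then $\pi_s(G)=1-O(1/M)$, and given $G$ the leaves are uniform on $\{0,1\}^M$. On $G$, each member of $\mathcal F$ vanishes or indicates a subcube. List these subcubes together with the whole cube.

Choose a random subcube $Q$ by making each coordinate $0$, $1$ or free, independently with equal probabilities. A uniform point of $Q$ is uniform on the cube. Call $Q$ *good* if it meets no listed subcube in exactly one point. For a given subcube, meeting it in exactly one point allows two of the three choices at each coordinate. So $Q$ is good with probability at least $1-(|\mathcal F|+1)(2/3)^M$.

Parity is balanced on every subcube of positive dimension. For good $Q$, conditioning its uniform point to have parity $a$ therefore changes none of the listed probabilities. Do this for all good $Q$, and apply Lemma 1 with $a=0$ and with $a=1$.

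From any state in $G$, the root eventually holds the parity of the leaves. The time needed does not depend on their values, and is at most the maximum, over $M$ paths, of a sum of $2d$ independent exponentials of rate $1/2$. By the exponential Markov inequality with parameter $1/4$, it exceeds $t$ with probability at most $M^3e^{-t/4}$. Taking $t=16\ln M$ proves the claim. •

On this tree, system (2) needs only $2^{O(k)}$ moments per node, since only rooted subtrees occur. Doubly exponential growth of the dimension in $T$ is thus both sufficient and, in the worst case, necessary for this model.

## III. Application to $SIS$

Now $x_i=1$ means infected and $x_i=0$ means healthy. Node $j$ infects node $i$ at rate $\beta_{ij}$, and node $i$ recovers at rate $\delta_i$. Put $B=(\beta_{ij})$ and $\Delta=\operatorname{diag}(\delta_i)$. For $\lambda>0$ and $K\ge1$, let $\mathcal S(b,K,\lambda)$ be the class of processes with
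$$\|B\|_\infty\le b,\qquad\|e^{(B-\Delta)t}\|_\infty\le Ke^{\lambda t}\quad(t\ge0).$$
The second condition limits the growth of the linearized mean-field dynamics. It follows from the first when $K=1$ and $\lambda=b$.

### A. Tighter Bounds

**Theorem 3.** *For every process in $\mathcal S(b,K,\lambda)$ and every initial state,*
$$\gamma_k(T)\le\Big(8+\frac{18b}{\lambda}\Big)\frac{\sqrt K\,e^{\lambda T/2}}{k}.$$

*Proof:* We may assume $k\ge2$ and $T>0$. Fix a node $o$, and let $\sigma_t$ be the difference of two consistent curves. Then $\sigma_0=0$ and $|\sigma_t(f)|\le\max f-\min f$. For polynomials $f$ of degree at most $k$, we have $\frac d{dt}\sigma_t(f)=\sigma_t(\mathcal Lf)$ almost everywhere.

Consider the path-counting process $w(r)\in\mathbb Z_{\ge0}^V$, started at the unit vector of $o$. At rate $\delta_i$ it sets $w_i$ to zero, and at rate $\beta_{ij}$ it adds $w_i$ to $w_j$. Write $\mathcal L^*$ for its generator and $|w|=\sum_iw_i$. The mean of $w(r)$ is row $o$ of $e^{(B-\Delta)r}$, so $\mathbb E|w(r)|\le Ke^{\lambda r}$.

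The Fejér polynomial $Q$, of degree $k$, is defined by
$$Q(\sin^2\vartheta)=\frac{\sin^2((k+1)\vartheta)}{(k+1)^2\sin^2\vartheta}.$$
It satisfies $Q(0)=1$ and $0\le Q(y)\le\min\{1,1/(k^2y)\}$ on $(0,1]$. For $|w|\le M$, put $Y=w\cdot x$ and $H_M(w,x)=Q(Y/M)$. Since $Y$ is an integer,
$$0\le H_M-1_{\{Y=0\}}\le M/k^2.\tag{3}$$
We also claim that
$$|\mathcal LH_M-\mathcal L^*H_M|\le bM/k^2\qquad\text{when }|w|\le M/2.\tag{4}$$
The recovery terms of the two generators coincide. The term with rate $\beta_{ij}$ increases $Y$ by $w_ix_j(1-x_i)$ under $\mathcal L$, and by $w_ix_j$ under $\mathcal L^*$. These differ only if $x_i=1$ and $w_i\ge1$, which holds for at most $Y$ nodes $i$. In that case both resulting values of $Q$ lie in $[0,M/(k^2Y)]$. Summing over $j$ and these $i$ gives (4).

Let $h=(\ln4)/\lambda$ and $J=\lceil T/h\rceil-1$. For $0\le j\le J$ set $r_j=jh$ and $M_j=2^jk\sqrt K$, and set $r_{J+1}=T$. Let $\zeta$ be the first time $r$ such that $r\in(r_j,r_{j+1}]$ and $|w(r)|>M_j/2$ for some $j$, with $\zeta=\infty$ if there is none. A jump at most doubles $|w|$, so $|w(\zeta)|\le M_j$. Upward jumps increase $|w|$ at mean rate at most $b|w|$. Markov's inequality gives
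$$\Pr(r_j<\zeta\le r_{j+1})\le\frac2{M_j}\Big(\mathbb E|w(r_j)|+b\int_{r_j}^{r_{j+1}}\mathbb E|w(r)|\,dr\Big)\le\Big(2+\frac{6b}\lambda\Big)\frac{2^j\sqrt K}{k}.$$

Define
$$u_j=\mathbb E\big[1_{\{\zeta>r_j\}}\,\sigma_{T-r_j}\big(1_{\{w(r_j)\cdot x=0\}}\big)\big].$$
Then $u_0=\sigma_T(x_o=0)$ and $u_{J+1}=0$. On $\{\zeta>r_j\}$, apply Dynkin's formula to $\sigma_{T-r}(H_{M_j}(w(r),\cdot))$ between $r_j$ and $r_{j+1}\wedge\zeta$. This process has absolute value at most $1$. By (4), its drift has absolute value at most $2bM_j/k^2$. Using (3) at both ends of the interval,
$$|u_j-u_{j+1}|\le(2+2bh)\frac{M_j}{k^2}+\Pr(r_j<\zeta\le r_{j+1})\le\Big(4+\frac{9b}\lambda\Big)\frac{2^j\sqrt K}{k}.$$
The result follows from $\sum_{j\le J}2^j\le2e^{\lambda T/2}$. •

### B. Limits of Leveraging Correlations

The true $SIS$ law is associated, which implies that infection indicators have the non-negative covariances used in [1]. A bounding system that uses association need only enclose consistent curves of associated laws. Let $\gamma_k^+\le\gamma_k$ be the resulting gap.

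**Theorem 4.** *Let $\beta>\delta>0$, $\lambda=\beta-\delta$ and $\varepsilon\in(0,1)$. There is a constant $C=C(\beta,\delta,\varepsilon)$ with the following property. Whenever $k\ge1$ and $e^{\lambda T/2}\ge Ck$, some process in $\mathcal S((1+\varepsilon)\beta,2,\lambda)$, with all recovery rates $\delta$ and one initially infected node, has a node $o$ such that*
$$\pi_T(x_o=1)\ge1-\delta/\beta-\varepsilon,\qquad\mu_T(x_o=1)\le\varepsilon$$
*for an $\mathcal F_k$-consistent curve $\mu$ of associated laws.*

The initial node will seed a clique lightly. With small probability it will also activate hubs, which seed the clique on many larger scales. We erase the light seeding, and restore the moments by reweighting the rare outcomes.

Rescale time so that $\delta=1$. It suffices to prove the theorem with $4\varepsilon$ in place of $\varepsilon$. A *clique* has $n$ nodes and pairwise rates $\beta/n$, and $X_t$ denotes its number of infected nodes.

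**Lemma 2 (Take-Off).** *There are $m_0$ and $c_0>0$, depending only on $\beta$ and $\varepsilon$, such that the following holds for all large $t$. An isolated clique with $n=\lfloor c_0e^{\lambda t}\rfloor$ and $X_0\ge m_0$ has $\mathbb EX_t/n\ge1-1/\beta-2\varepsilon$.*

*Proof:* By monotonicity, take $X_0=m_0\ge(\beta+1)/\lambda$. Couple $X\le Z$, where $Z$ is the linear birth–death process with rates $\beta$ and $1$ started at $m_0$. Then $\mathbb EZ_r=m_0e^{\lambda r}$ and $\operatorname{Var}Z_r\le(\beta+1)(\mathbb EZ_r)^2/(\lambda m_0)$. Since
$$\tfrac d{dr}\mathbb E(Z_r-X_r)=\lambda\,\mathbb E(Z_r-X_r)+\tfrac\beta n\mathbb EX_r^2,$$
we get $\mathbb E(Z_r-X_r)\le2\beta(\mathbb EZ_r)^2/(\lambda n)$. If $\xi n\le\mathbb EZ_r\le2\xi n$, Chebyshev's and Markov's inequalities give
$$\Pr(X_r<\xi n/4)\le\frac{4(\beta+1)}{\lambda m_0}+\frac{32\beta\xi}{\lambda}.$$
Choose $m_0$ and $\xi>0$ to make this at most $\varepsilon$.

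By Kurtz's law of large numbers [17], a clique started from $\lceil\xi n/4\rceil$ infected nodes has $X/n$ converging in probability, on bounded intervals, to the solution of $\dot y=\beta y(1-y)-y$ with $y(0)=\xi/4$. This solution exceeds $1-1/\beta-\varepsilon$ at some time $t_0$. Take $r=t-t_0$ and $c_0=m_0e^{-\lambda t_0}/\xi$, and use monotonicity at time $r$. •

*The network.* Add to the clique the following *control nodes*: a source, a gate, and hubs $l=0,\dots,\lfloor\log_2(4k^2)\rfloor$. Only the source starts infected. The additional infection rates are:

| From | To | Rate |
|---|---|---|
| source | each clique node | $m/n$ |
| source | gate | $\eta$ |
| gate | hub $l$ | $2^{-l}$ |
| hub $l$ | each clique node | $\kappa A2^l/n$ |

Choose $m$ so that a Poisson variable of mean $m\varepsilon e^{-\varepsilon}$ is at least $m_0$ with probability greater than $1-\varepsilon$. Set
$$\kappa=\frac{e^{-4\beta}}{32},\qquad t_*=\frac2\lambda\ln\frac{16}\kappa,\qquad s=\max\Big\{t_*+5,\ \ln\frac4\varepsilon\Big\},\qquad\eta=\frac{e^{-4s}}{72s^2}.$$
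The constant $A\ge1/\kappa$ is fixed in Lemma 4. None of these constants depends on $k$ or $T$. Put $n=\lfloor c_0e^{\lambda(T-\varepsilon)}\rfloor$. Choosing $C$ last, we may assume that $n$ is large, $T\ge s$, and
$$\theta:=\frac{m+8\kappa Ak^2}{n}\le\min\{\lambda,\varepsilon^2\},\qquad\frac{4Ak^2}{n}\le\frac\lambda{2\beta}.\tag{5}$$

Row sums of $B$ are at most $\beta+\theta$. The control coordinates of $e^{Bt}\mathbf1$ are at most $e^t$. Its common clique coordinate $v$ satisfies $\dot v\le\beta v+\theta e^t$, so $v\le(1+\theta/\lambda)e^{\beta t}$. Hence the process belongs to the stated class.

Realize the process by independent Poisson infection arrows and recovery marks. Let $\tau$ be the recovery time of the source, and $u$ the time of the first arrow from the source to the gate. Define the disjoint events
$$E_0=\{\tau<\min(s,u)\},\qquad E_1=\{1\le u\le2\le\tau\le3,\ \text{all control nodes healthy at time }s\}.$$
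On either event, all control nodes are healthy at time $s$ and the clique is exchangeable.

**Lemma 3 (Heavy Tail).** *There is $c>0$, independent of $A$, $k$ and $n$, such that $\Pr(E_1,\,X_s=y)\ge cA/y^2$ for every integer $y\in[A,4Ak^2]$.*

*Proof:* Choose $l$ with $2^lA\le y<2^{l+1}A$, and put $\rho=\kappa A2^l\in(\kappa y/2,\kappa y]$. First consider only hub $l$ and the clique, with the hub infected and the clique healthy. Let $\tilde X$ be the clique count, $H$ its hitting time of $y$, and $\chi$ the lifetime of the hub. Condition on a value $\chi\in[1,2]$.

Comparison with the pure birth process of rates $\rho+\beta z$, and its second moment, give
$$\Pr(H\le\chi)\le e^{4\beta}(\rho+\rho^2)/y^2\le2e^{4\beta}\kappa^2=\kappa/16.$$
By (5), the drift of $\tilde X_t$ before $H$ is at least $(\rho/2)1_{\{t<\chi\}}+\lambda\tilde X_t/2$. Consequently
$$\mathbb E[\tilde X_\chi;\,H>\chi]\ge\tfrac\rho2\Pr(H>\chi)-y\Pr(H\le\chi)\ge\kappa y/8.$$
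On $\{H>\chi\}$, the process $e^{-\lambda(t\wedge H-\chi)/2}\tilde X_{t\wedge H}$ is a submartingale for $t\ge\chi$. Thus
$$\kappa y/8\le y\Pr(\chi<H\le\chi+t_*)+ye^{-\lambda t_*/2},$$
and the probability on the right is at least $\kappa/16$. Once the hub has recovered, the count leaves $y$ at rate at most $(\beta+1)y$. Averaging over $\chi$ gives, for some $c_1=c_1(\beta)>0$,
$$\int_1^{s-2}\Pr(\chi<r,\ \tilde X_r=y)\,dr\ge c_1/y.\tag{6}$$

In the full network, impose these independent conditions:

- $1\le u\le2\le\tau\le3$.
- No arrow goes from the source to the clique in $[0,3]$.
- The gate has no recovery mark in $[0,s-1]$ and at least one in $[s-1,s]$.
- Exactly one arrow leaves the gate in $[0,s]$, and it goes to hub $l$ at a time $v\in[2,s-1]$.

The first three have a probability independent of $A$, $k$ and $n$. The last has density at least $2^{-l}e^{-2s}$ in $v$. Under these conditions, hub $l$ and the clique evolve from time $v$ as above, and the other control nodes are healthy at time $s$. Integrate over $v$ using (6), and note that $2^{-l}\ge A/y$. •

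**Lemma 4 (Erasing the Seed).** *For a sufficiently large constant $A$, there is a function $\varphi$ with $|\varphi|\le1/2$ such that*
$$\mathbb E[p(X_s);E_0]=\mathbb E[p(X_s)\varphi(X_s);E_1]\tag{7}$$
*for every polynomial $p$ of degree at most $k$ with $p(0)=0$.*

*Proof:* For each prime $a\in[A,2A]$, put $Y_a=\{2a\}\cup\{aj^2:1\le j\le k\}$. These sets lie in $[A,4Ak^2]$. They are disjoint, because the primes are odd and the elements of $Y_a$ have squarefree part $a$ or $2a$. The number $R$ of these primes tends to infinity with $A$.

For $y\in Y_a$, let $P_y$ be the Lagrange polynomial of $y$ for the nodes $\{0\}\cup Y_a$. With $z=x/a$,
$$P_{aj^2}(x)=\frac z{j^2}\,\frac{z-2}{j^2-2}\prod_{i\le k,\,i\ne j}\frac{1-z/i^2}{1-j^2/i^2},\qquad P_{2a}(x)=\frac z2\prod_{i\le k}\frac{1-z/i^2}{1-2/i^2}.$$
The denominators satisfy $|j^2-2|\ge j^2/2$ and
$$\prod_{i\le k,\,i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=\frac{(k-j)!\,(k+j)!}{2(k!)^2}\ge\frac12,\qquad\prod_{i\le k}\Big|1-\frac2{i^2}\Big|\ge\frac{|\sin(\pi\sqrt2)|}{\pi\sqrt2}>\frac15.$$
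For $z\ge0$, each product in the numerators has absolute value at most $e^{\pi^2z/6}$, and $|z-2|\le2e^{z/2}$. Therefore
$$|P_y(x)|\le10ze^{3z}(a/y)^2\le20Axe^{3x/A}/y^2\qquad(x\ge0).\tag{8}$$

Set $\omega(y)=R^{-1}\mathbb E[P_y(X_s);E_0]$ for $y\in\bigcup_aY_a$. Averaging the interpolation formula over $a$ gives $\mathbb E[p(X_s);E_0]=\sum_y\omega(y)p(y)$.

On $E_0$ no hub is ever infected, so the count is dominated by the pure birth process with rates $m+\beta z$. Thus $\mathbb E[X_se^{3X_s/A};E_0]\le C_1$ for all large $A$, with $C_1$ independent of $A$, $k$ and $n$. By (8) and Lemma 3,
$$|\omega(y)|\le\frac{20C_1}{cR}\Pr(E_1,X_s=y).$$
Choose $A$ so that $R\ge40C_1/c$. Let $\varphi(y)=\omega(y)/\Pr(E_1,X_s=y)$ on $\bigcup_aY_a$, and $\varphi=0$ elsewhere. •

Let $\mathbf0$ be the all-healthy state, and put $W=1_{E_0^c}+\varphi(X_s)1_{E_1}\ge0$. Define
$$\nu(\{x\})=\mathbb E[W;\,x(s)=x]\qquad(x\ne\mathbf0).$$
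These masses sum to at most
$$\tfrac32\Pr(E_0^c)\le\tfrac32(e^{-s}+\eta)\le\varepsilon.\tag{9}$$
Placing the remaining mass at $\mathbf0$ makes $\nu$ a probability law.

**Lemma 5 (Association).** *The law $\nu$ is associated.*

*Proof:* Let $\nu_1$ and $\nu_0$ be $\nu$ conditioned on the source being infected and healthy, respectively. We show that both are associated and that $\nu_1$ stochastically dominates $\nu_0$. The law of total covariance then gives the claim. It suffices to consider increasing events $U,U'$ that do not contain $\mathbf0$.

Let $x'$ be the state at time $s$ when the recovery marks of the source are deleted. Then $x'\ge x(s)$, and $(x',u)$ is independent of $\tau$. Since $W=1$ on $\{\tau>s\}$, the law of $x'$ is $\nu_1$, which is associated by Harris's theorem. Also
$$W\le1_{\{u<1\}}+\tfrac32\,1_{\{u\ge1,\ \tau>1\}},\qquad\Pr(\tau>1\mid\tau<s)\le e^{-1}.$$
Hence
$$\nu_0(U)=\mathbb E[W1_U(x(s))\mid\tau<s]\le\Pr(x'\in U,\,u<1)+\tfrac3{2e}\Pr(x'\in U,\,u\ge1)\le\nu_1(U).$$

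It remains to treat $\nu_0$. On the triangle $\mathcal T=\{0<u<\tau<s\}$, put $g_U(u,\tau)=\Pr(x(s)\in U\mid u,\tau)$, and let $I(U)=\int_{\mathcal T}g_U$. Given $\tau<s$, the density of $(u,\tau)$ on $\mathcal T$ lies in $[\eta e^{-2s},2\eta]$. Under the same condition, $W$ lies in $[1/2,3/2]$ on $\mathcal T$ and vanishes elsewhere. So
$$\tfrac12\eta e^{-2s}I(U)\le\nu_0(U)\le3\eta I(U).\tag{10}$$

Given $(u,\tau)$, the source supplies spontaneous infections at constant rates on each of $[0,u)$, $(u,\tau)$ and $(\tau,s]$. The changes at times $u$ and $\tau$ set one coordinate to a constant, which preserves association. Harris's theorem therefore gives $g_{U\cap U'}\ge g_Ug_{U'}$.

Moreover, if $u'\le u$ and $\tau'\ge\tau$, then $g_U(u',\tau')\ge e^{-s}g_U(u,\tau)$. To see this, use the same source-to-gate arrows after $u$, and the same arrows and marks elsewhere apart from the source's lifetime. The primed process dominates whenever the gate has no recovery mark in $[u',u]$. This event has probability at least $e^{-s}$. It is independent of the unprimed process, whose gate is healthy before $u$.

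Combining the two facts,
$$I(U)I(U')\le e^{2s}\int_{\mathcal T^2}g_{U\cap U'}(u_1\wedge u_2,\ \tau_1\vee\tau_2)\le4s^2e^{2s}I(U\cap U').$$
The last step holds because the minimum and the maximum each carry Lebesgue measure on $[0,s]^2$ to a measure of density at most $2s$. By (10),
$$\nu_0(U)\nu_0(U')\le72\eta s^2e^{4s}\,\nu_0(U\cap U')=\nu_0(U\cap U').\quad\bullet$$

*Proof of Theorem 4:* Let $f=\prod_{i\in S}x_i$ with $1\le|S|\le k$. Then
$$\pi_s(f)-\nu(f)=\mathbb E[f;E_0]-\mathbb E[f\varphi(X_s);E_1].$$
If $S$ contains a control node, both terms vanish. Otherwise exchangeability lets us replace $f$ by $\binom{X_s}{|S|}/\binom n{|S|}$, and the terms cancel by (7). Thus $\nu$ and $\pi_s$ agree on $\mathcal F_k$.

Let $\mu$ be the spliced curve of Lemma 1, and $o$ any clique node. The curve is associated at all times by Lemma 5 and Harris's theorem. Since $\mathbf0$ is absorbing, (9) gives $\mu_T(x_o=1)\le\varepsilon$.

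In the true process, the source survives to time $\varepsilon$ with probability at least $1-\varepsilon$. Independently, consider the number of clique nodes with an arrow from the source and no recovery mark in $[0,\varepsilon]$. As $n\to\infty$, it converges in law to a Poisson variable of mean $m\varepsilon e^{-\varepsilon}$. So $\Pr(X_\varepsilon\ge m_0)\ge1-2\varepsilon$ for large $n$. Monotonicity and Lemma 2, with $t=T-\varepsilon$, give $\pi_T(x_o=1)\ge1-1/\beta-4\varepsilon$. •

**Remark 2 (Comparison with First Order).** On this network, the mean-field upper bound $v$ for a clique node satisfies $\dot v\le(1-v)(\beta v+\theta)-v$. By (5), it stays below $1-1/\beta+\varepsilon$. At node $o$ and time $T$, no system of order $k$ therefore improves on the gap of the first-order $SIS$ system of [1] by more than $O(\varepsilon)$. •

**Corollary 1 (Required Order).** *Fix $b>\lambda>0$, $K\ge2$ and $g\in(0,1)$. The least $k$ that guarantees $\gamma_k(T)\le g$ for all processes in $\mathcal S(b,K,\lambda)$ and all initial states is $\Theta(e^{\lambda T/2})$ as $T\to\infty$. The same holds for $\gamma_k^+$.*

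*Proof:* Theorem 3 gives sufficiency. For necessity, choose $\beta\in(\lambda,b)$ with $\lambda/\beta>g$, and put $\delta=\beta-\lambda$. Apply Theorem 4 with $\varepsilon$ so small that $(1+\varepsilon)\beta\le b$ and $\lambda/\beta-2\varepsilon>g$. •

Theorem 4 defeats the lower trajectory of a bounding system. A variant defeats the upper trajectory, which is the one used to certify containment. For this variant we do not claim association.

**Corollary 2 (Failure to Certify Containment).** *Theorem 4 also holds with $\pi_T$ and $\mu_T$ exchanged, if the laws $\mu_t$ are not required to be associated.*

*Proof:* Use the same network with $m=0$ and $n=\lfloor c_0e^{\lambda(T-s)}\rfloor$. The clique can now be infected only if $u<\tau$, so $\pi_T(x_o=1)\le\eta\le\varepsilon$.

Let $\mathcal U_y$ be uniform on the states with $y$ infected clique nodes and no infected control node. Averaged interpolation at $m_0$ gives
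$$p(m_0)=\omega_0p(0)+R^{-1}\sum_yP_y(m_0)p(y)\qquad(\deg p\le k),$$
where $\omega_0=R^{-1}\sum_a\prod_{y\in Y_a}(1-m_0/y)$ lies in $[0,1]$ for $A\ge m_0$. Hence
$$\nu'=\pi_s+\Pr(E_0)\Big(\mathcal U_{m_0}-\omega_0\,\mathcal U_0-R^{-1}\sum_yP_y(m_0)\,\mathcal U_y\Big)$$
has mass one and agrees with $\pi_s$ on $\mathcal F_k$. We have $\pi_s\ge\Pr(E_0)\,\mathcal U_0+\sum_y\Pr(E_1,X_s=y)\,\mathcal U_y$. For large $A$, Lemma 3 and (8) therefore give $\nu'\ge\Pr(E_0)\,\mathcal U_{m_0}\ge(1-\varepsilon)\,\mathcal U_{m_0}$. Lemmas 1 and 2 complete the proof. •

## IV. Summary and Future Work

For a fixed gap and a known initial state, bounding systems of order $k$ have worst-case horizon $b^{-1}\ln k+O(1)$ over all compartmental processes with coupling rate at most $b$. Over the $SIS$ classes of Corollary 1, the horizon is $2\lambda^{-1}\ln k+O(1)$, and knowledge of association extends it by at most a constant.

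Several questions remain. Theorem 3 bounds the gap of the tightest system of order $k$, but does not supply an efficient way to compute that system. The networks of Theorem 4 are directed and weighted, and undirected networks with equal rates may permit longer horizons. We also do not know the sharp exponents for $SIR$, $SI_1SI_2S$ or $SEIV$.
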